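# Abstention without disparities: a critical cost for fast rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A reject option is known to speed up learning. If a rejection costs $c<1/2$, an abstaining classifier trained on $N$ examples competes with the best non-abstaining one at rate $1/N$, with no margin assumption. We prove that this can fail once the issued predictions must satisfy Demographic Parity. Let $p$ be the weight of the smallest group and $c_*=p/(1+p)$. For $c>c_*$ no procedure beats $N^{-1/2}$, whichever reject rates it chooses. The optimal rate is $N^{-2/3}$ at $c=c_*$ and $1/N$ below it, and we determine it throughout the transition. The same threshold governs post-processing: the known linear dependence on the error of the base estimator can be made quadratic exactly when $c<c_*$. A tuning-free algorithm that uses only unlabeled data matches the lower bound, up to a sampling term. We also compute the critical cost when the positive rate is given, and when all groups must be rejected equally often.

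## 1 Introduction

Classification with a reject option goes back to Chow (1970), and its plug-in analysis to Herbei and Wegkamp (2006). Bousquet and Zhivotovskiy (2021) found that it has a statistical benefit. Any rejection cost below $1/2$, the cost of a random guess, gives fast rates against the best non-abstaining classifier in a VC class. Neu and Zhivotovskiy (2020) obtained the sharp dependence on the cost for expert advice. Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022) extended the phenomenon to active learning. In all these works the critical cost is $1/2$.

Abstention also interacts with fairness. It can widen gaps between groups (Jones et al., 2021), and it can be used to close them (Madras et al., 2018; Canetti et al., 2019; Yin et al., 2024). Our starting point is the work of Schreuder and Chzhen (2021), who impose Demographic Parity on the non-rejected predictions and allow a different reject rate in each group. Their algorithm post-processes an estimator $\hat\eta$ of the regression function $\eta$, and its risk bound is linear in $\|\eta-\hat\eta\|_1$. So are the general bounds for fair post-processing without abstention (Alabdulmohsin and Lucic, 2021; Xian et al., 2023; Denis et al., 2024). Faster rates, and minimax lower bounds, are available under margin conditions (Zeng et al., 2024; Hou and Zhang, 2024).

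Schreuder and Chzhen mention the fast rates of abstention, but their own guarantee is a slow one. We ask whether rejections can buy parity and speed together. The obstacle is specific to their constraint. Rejecting doubtful cases in one group changes that group's positive rate, and the change must be compensated elsewhere, possibly by rejecting cases that were not doubtful at all.

**Contributions.** Our main result is a lower bound showing that this compensation can consume the whole benefit of abstention. The critical cost drops from $1/2$ to $p/(1+p)$, which is $1/3$ for two equal groups and $1/(K+1)$ for $K$ equal groups. A third rate, with exponent $2/3$, appears at the threshold. The bound holds for randomized procedures that know the law of the features, and it tolerates approximate parity. We match it at every cost bounded away from zero, for post-processing and for learning from a finite dictionary. Finally, we show that the threshold stays below $1/2$ for every positive rate other than $1/2$, and that it falls to $p/2$ under equal reject rates.

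**Notation.** We write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The projection of $a$ onto $[0,1]$ is $\operatorname{clip}(a)$. For a measure $Q_s$ attached to group $s$, we set $Q_sf=\int f(x,s)\,dQ_s(x)$. Norms are taken under the law of $(X,S)$.

## 2 Problem presentation

Let $(X,S,Y)$ take values in $\mathcal X\times[K]\times\{0,1\}$, with $K\ge2$. Write $\eta(X,S)=\mathbb E[Y\mid X,S]$ and let $P_s$ be the law of $X$ given $S=s$. The weights $p_s=\mathbb P(S=s)>0$ are known. The groups are numbered so that $p:=p_1=\min_sp_s\le1/2$.

A classifier is a pair $g=(g_0,g_1)$ of non-negative functions of $(x,s)$ with $g_0+g_1\le1$. It predicts $y$ with probability $g_y$ and rejects otherwise. Following Schreuder and Chzhen (2021), its prediction rates and positive rates are

$$\mathrm{NAb}_s(g)=P_s(g_0+g_1),\qquad \mathrm{PT}_s(g)=\frac{P_sg_1}{\mathrm{NAb}_s(g)}.$$

Their marginal versions are $\mathrm{NAb}(g)$ and $\mathrm{PT}(g)$, with $0/0=0$. A non-abstaining classifier is identified with its probability $f$ of predicting $1$. Its risk is $R(f)=\mathbb E[f(1-\eta)+(1-f)\eta]$.

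**Fairness constraint.** We measure unfairness by

$$U(g)=\sum_sp_s\big|P_sg_1-\mathrm{PT}(g)\,\mathrm{NAb}_s(g)\big|\ \le\ \max_s|\mathrm{PT}_s(g)-\mathrm{PT}(g)|,$$

and call $g$ *fair* if $U(g)=0$. A non-abstaining $f$ is fair when $P_sf$ does not depend on $s$. We denote by $R^*$ the infimum of $R(f)$ over all such $f$.

**Paying for rejections.** For $c\in(0,1/2]$, Chow's risk and the excess risk are

$$R_c(g)=\mathbb E\big[g_1(1-\eta)+g_0\eta+c(1-g_0-g_1)\big],\qquad \mathcal E_c(g)=R_c(g)-R^* .$$

Once the rates $\alpha_s=\mathrm{NAb}_s(g)$ are fixed, minimizing $R_c$ over fair classifiers is the problem (DPWA) of Schreuder and Chzhen. They compare with the optimum at the same rates. Here the comparator never abstains, as in Bousquet and Zhivotovskiy (2021), and the learner may buy rejections in any group. With $\alpha_s$ close to one, their guarantee bounds $\mathcal E_c$ by a multiple of $\|\eta-\hat\eta\|_1$ plus a sampling term. We want to know how much a better choice of rates, or a better algorithm, can gain.

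**The rate.** Set

$$c_*=\frac p{1+p},\qquad\Delta=1-\frac c{c_*},\qquad
\psi(\varepsilon,\Delta)=\begin{cases}\varepsilon/\Delta&\text{if }\Delta>\varepsilon^{1/3},\\ \varepsilon^{2/3}&\text{if }|\Delta|\le\varepsilon^{1/3},\\ \sqrt{|\Delta|\,\varepsilon}&\text{if }\Delta<-\varepsilon^{1/3}.\end{cases}$$

Below, $\varepsilon$ is either a squared estimation error or a complexity divided by a sample size.

## 3 Lower bound

**Theorem 3.1.** *Let $X$ be uniform on $[0,1]$ in every group. There is $\kappa>0$, depending only on $p$, such that the following holds for all $c\in(0,1/2]$. In both parts $\hat g$ may be randomized and may use the law of $(X,S)$.*

*(i) (Post-processing.) For every $\varepsilon\in(0,1]$ there is a score $\hat\eta$ with the following property. For any $\hat g$ built from $\hat\eta$ and $\varepsilon$, some $\eta$ with $\|\eta-\hat\eta\|_2^2\le\varepsilon$ satisfies*

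$$\mathbb E\big[\mathcal E_c(\hat g)+U(\hat g)\big]\ge\kappa\,c\,\psi(\varepsilon,\Delta).$$

*(ii) (Labeled data.) For all integers $1\le D\le N$ there is a dictionary of $2^D$ deterministic, fair, non-abstaining classifiers with the following property. For any $\hat g$ built from $N$ i.i.d. labeled observations, there is $\eta$ for which $R^*$ is attained in the dictionary and*

$$\mathbb E\big[\mathcal E_c(\hat g)+U(\hat g)\big]\ge\kappa\,c\,\psi(D/N,\Delta).$$

For $c>c_*$, therefore, rejections do not improve the order of the worst-case risk. This covers the algorithm of Schreuder and Chzhen with any choice of $(\alpha_s)$, including a data-driven one. A procedure that violates parity by at most $u$ lowers the bound by at most $u$.

The threshold can be read off the hard instance. A small fraction $\beta$ of each group should receive the label $1$. Outside group $1$, these individuals are known with certainty. In group $1$ they are hidden in a pool of mass $2\beta$, on which $\eta$ is close to a level $t$ just below $c$.

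Selecting half of the pool blindly costs $p\beta$. An unconstrained learner would instead label the whole pool $0$ and pay only $2p\beta t$. Under parity, it must then also reject the positives of all the other groups, at a further cost $(1-p)\beta c$. For $t\approx c$ the total is $(1+p)c\beta$, which beats $p\beta$ exactly when $c<c_*$. Above $c_*$, the learner is left to choose within the pool, a problem with no margin.

The level $t$ has to sit about $\beta$ below $c$, since otherwise rejecting inside the pool would pay. This leaves the learner a gain of order $\beta^2$ at $c=c_*$. Balancing it against an estimation loss of order $\sqrt{\beta\varepsilon}$ gives the exponent $2/3$.

**Remark 3.2.** The atoms of $\eta$ in this instance are harmless. Replacing $\eta$ and $\hat\eta$ by $(1-\nu)\eta+\nu x$ and $(1-\nu)\hat\eta+\nu x$ makes them non-atomic, as Schreuder and Chzhen assume. It does not increase $\|\eta-\hat\eta\|_2$ and changes $\mathcal E_c$ by at most $2\nu$, where $\nu>0$ is arbitrary.

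## 4 Empirical method

To match Theorem 3.1, we build a fair randomized classifier and then trade its randomness for rejections.

Let $Q=(Q_s)_{s\in[K]}$ be probability measures on $\mathcal X$. Let $m$ be a non-abstaining classifier with $Q_sm=\beta$ for all $s$. Assume $\beta\le1/2$; otherwise exchange the two labels in what follows. Put

$$w=\tfrac12m(1-m),\qquad v_s=Q_sw,\qquad v_*=\max_sv_s,\qquad \omega_s=\frac{(\beta-v_*)(1-\beta-v_s)}{(\beta-v_s)(1-\beta-v_*)},$$

with $\omega_s=1$ if $\beta=0$, and define

$$g_1=\omega_s\,(m-w),\qquad g_0=1-m-w.\tag{1}$$

Subtracting $w$ turns coin flips into rejections, an idea of Neu and Zhivotovskiy (2020). The factor $\omega_s$ then rejects positives at random until parity is restored. Random deferral was used to equalize group statistics by Canetti et al. (2019).

What matters here is the exact balance between the two steps. Let

$$V_Q(m)=\sum_sp_sQ_s[m(1-m)],\qquad\varphi(V)=\Big(\frac\Delta2+\frac{(1-\Delta)V}{12}\Big)_+ .$$

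Define $T_Q(m)$ as the classifier (1) if $\varphi(V_Q(m))>0$, and as $m$ otherwise. We write $V(m)$ for $V_P(m)$.

**Lemma 4.1.** *The classifier $T_Q(m)$ is fair under $Q$. If $Q=P$, then for every $\eta$,*

$$R_c(T_P(m))\le R(m)-V(m)\,\varphi(V(m)).$$

It remains to choose $m$. We are given a score $\hat\eta$ with values in $[0,1]$. Independently of it, we observe $n_s\ge1$ i.i.d. points from each $P_s$, with empirical measure $\hat P_s$. Let $n=\sum_sn_s$. We use the randomized thresholds of Alabdulmohsin and Lucic (2021),

$$m_\lambda(x,s)=\operatorname{clip}\Big(\frac12+\frac{\hat\eta(x,s)-t_s}\lambda\Big).$$

**Lemma 4.2.** *For every $\lambda\in(0,1/2]$ there are $t_s\in[-\lambda/2,1+\lambda/2]$ such that $\sum_sp_st_s=1/2$ and $\hat P_sm_\lambda$ does not depend on $s$. They solve a convex problem in $K$ variables.*

> **Algorithm 1.** Input: $\hat\eta$, the unlabeled sample and $c$.
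> 1. For each $\lambda\in\Lambda=\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$, compute $m_\lambda$ from Lemma 4.2 and $\hat V_\lambda=V_{\hat P}(m_\lambda)$.
> 2. Let $\hat\lambda$ be the largest $\lambda\in\Lambda$ with $\lambda\le\varphi(\hat V_\lambda)$, or $\min\Lambda$ if there is none.
> 3. Output $\hat g=T_{\hat P}(m_{\hat\lambda})$.

Step 2 is in the spirit of Lepski (1991). It selects the largest amount of randomization that rejections can repay, and it needs no knowledge of the accuracy of $\hat\eta$.

## 5 Finite sample guarantees

For $\delta\in(0,1)$, let $u_s=\sqrt{\log(2K/\delta)/(2n_s)}$ and $\bar u=\sum_sp_su_s$. The next two propositions hold on a single event of probability at least $1-\delta$, with no assumption on the distribution.

**Proposition 5.1.** *The output of Algorithm 1 satisfies, for all $s\in[K]$,*

$$|\mathrm{PT}_s(\hat g)-\mathrm{PT}(\hat g)|\le3(u_s+\bar u),\qquad\mathrm{NAb}_s(\hat g)\ge\tfrac34-2u_s.$$

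**Proposition 5.2.** *The output of Algorithm 1 satisfies*

$$\mathcal E_c(\hat g)\le20\,\psi\big(\|\eta-\hat\eta\|_2^2,\Delta\big)+16\,\bar u.$$

Given enough unlabeled data, this matches Theorem 3.1(i). For fixed $c$, the optimal power of $\|\eta-\hat\eta\|_2$ is $2$ below $c_*$, $4/3$ at $c_*$, and $1$ above.

Part (ii) of the theorem is also sharp, even when the dictionary does not contain an optimal classifier.

**Proposition 5.3.** *Suppose that the law of $(X,S)$ is known. Let $f_1,\dots,f_M$ be fair non-abstaining classifiers, with $0<\log M\le N$. From $N$ labeled observations one can build an exactly fair $\hat g$ such that*

$$\mathbb E\,R_c(\hat g)-\min_jR(f_j)\le10\,\psi\Big(\frac{\log M}N,\Delta\Big).$$

So, for $c$ bounded away from zero, $\psi$ is the minimax rate in both models, up to constants depending on $p$. With labeled data, the transition takes place in a window of costs of width $(\log M/N)^{1/3}$.

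## 6 Two other critical costs

The hard instance for Theorem 3.1 has few positives, so one may wonder whether the phenomenon is confined to rare labels. One may also want equal reject rates, as in the experiments of Schreuder and Chzhen. The next result settles both cases. For $\beta\in(0,1/2]$, let

$$c_*(\beta)=\max\Big\{\beta,\ \frac{p(1-\beta)}{1+p-2\beta}\Big\}.$$

**Theorem 6.1.** *Consider post-processing with a known law of $(X,S)$ and $\|\eta-\hat\eta\|_2^2\le\varepsilon\le1$. Say that the rate is* fast *if some fair procedure always achieves $\mathcal E_c\le C\varepsilon$. Say that it is* slow *if Theorem 3.1(i) holds with right-hand side $\sqrt\varepsilon/C$. In both cases $C$ does not depend on $\varepsilon$.*

*(a) Restrict to distributions for which $R^*$ is attained by a classifier with a given positive rate $\beta\in(0,1/2]$. The rate is fast if $c<c_*(\beta)$ and slow if $c>c_*(\beta)$.*

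*(b) Restrict instead to classifiers with $\mathrm{NAb}_1=\dots=\mathrm{NAb}_K$. The rate is fast if $c<p/2$ and slow if $c\ge p/2$.*

Rates above $1/2$ follow by exchanging the labels. The function $c_*(\beta)$ tends to $c_*$ as $\beta\to0$ and equals $\beta$ for $\beta\ge p$. The classical threshold $1/2$ thus survives only for perfectly balanced predictions.

Part (b) gives a statistical reason to allow group-dependent reject rates. For a minority of one third, they raise the critical cost from $1/6$ to $1/4$.

## 7 Conclusion

Under Demographic Parity, abstention yields the fast rate only when it is cheap relative to the weight of the smallest group. We found the exact threshold and the minimax rate on both sides of it and across the transition. We have not optimized the dependence of $\kappa$ on $p$, and we do not claim that the term $\bar u$ is optimal. The boundary case $c=c_*(\beta)$ of Theorem 6.1(a) remains open.

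## Structure of Appendix

Theorem 3.1 is proved in Appendix A. Appendix B contains the proofs of Lemmas 4.1 and 4.2 and a tuning lemma. Appendices C and D prove Propositions 5.1 and 5.2, Appendix E proves Proposition 5.3, and Appendix F proves Theorem 6.1.

## A Derivation of the lower bound

### A.1 What rejections can gain

For $0<\mu\le\beta\le1/2$ and $t\in(0,1/2]$, define

$$\eta_0(x,1)=t\,\mathbf 1\{x<2\mu\}+\mathbf 1\{2\mu\le x<\beta+\mu\},\qquad\eta_0(x,s)=\mathbf 1\{x<\beta\}\quad(s\ge2).$$

We call $[0,2\mu)\times\{1\}$ the pool. Fair abstaining classifiers do not form a convex set, so we bound their risk separately for each value of the positive rate.

**Lemma A.1.** *Let $\beta<c$, $\tau=\frac{1-2c}{1-2\beta}\in[0,1)$ and $t=c-\tau\beta=\frac{c-\beta}{1-2\beta}$. Under $\eta_0$, every classifier $g$, with $b=\mathrm{PT}(g)$, satisfies*

$$R_c(g)+U(g)\ge p\big(\mu-\tau(\beta-b)_+\big)_++(1-p)\,c\,\frac{(\beta-b)_+}{1-b}.$$

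*The last term is read as zero when $b\ge\beta$.*

*Proof.* Let $L_s$ be Chow's risk in group $s$, $\alpha_s=\mathrm{NAb}_s(g)$ and $e_s=P_sg_1-b\alpha_s$. Then $P_sg_0=(1-b)\alpha_s-e_s$ and

$$R_c(g)+U(g)=\sum_sp_s(L_s+|e_s|).$$

*Group 1.* Checking the three values of $\eta_0$ gives

$$g_1(1-\eta_0)\ge(1-t)\big(g_1-\mathbf 1\{\eta_0=1\}\big),\qquad g_0\eta_0\ge t\big(g_0-\mathbf 1\{\eta_0=0\}\big).$$

The sets $\{\eta_0=1\}$ and $\{\eta_0=0\}$ have masses $\beta-\mu$ and $1-\beta-\mu$. Using $1-2t=\tau$ and $t+\tau\beta=c$, we obtain

$$\begin{aligned}L_1&\ge(1-t)(b\alpha_1+e_1-\beta+\mu)+t\big((1-b)\alpha_1-e_1-1+\beta+\mu\big)+c(1-\alpha_1)\\&=\mu+\tau e_1-\alpha_1\tau(\beta-b).\end{aligned}$$

Since also $L_1\ge0$, we have $L_1+|e_1|\ge(\mu-\tau(\beta-b)_+)_+$.

*Other groups.* There is nothing to prove if $b\ge\beta$. If $b<\beta$, then $\theta=c/(1-b)\le1$. The probability of an error in group $s$ is at least $(P_sg_0-1+\beta)_+\ge\theta(P_sg_0-1+\beta)$. Hence

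$$L_s\ge\theta\big((1-b)\alpha_s-e_s-1+\beta\big)+c(1-\alpha_s)=\theta(\beta-b)-\theta e_s.$$

Summing over the groups proves the lemma. ∎

Take $\mu=\beta$. We have $\tau=1-2c+2\beta\tau\le1-2c+2\beta$ and $p(1-2c)-(1-p)c=p\Delta$. Therefore $p\tau-(1-p)c\le p(\Delta+2\beta)$. Since $(\beta-b)_+\le\beta$, the lemma gives, under $\eta_0$,

$$R_c(g)+U(g)\ge p\beta-p\beta(\Delta+2\beta)_+\qquad\text{for every }g.\tag{2}$$

### A.2 Hiding the positives

We use Assouad's method (Tsybakov, 2009, Chapter 2). Split the pool into $2D$ intervals $I_1^\pm,\dots,I_D^\pm$ of equal length. For $\sigma\in\{-1,1\}^D$ and $0<h\le t$, let $\eta_\sigma=t\pm\sigma_jh$ on $I_j^\pm$, and $\eta_\sigma=\eta_0$ elsewhere.

The classifier $f_\sigma=\mathbf 1\{\eta_\sigma>t\}$ has positive rate $\beta$ in every group. Under $\eta_\sigma$,

$$R(f_\sigma)=p\mu(1-2h),\qquad\|\eta_\sigma-\eta_0\|_2^2=2p\mu h^2.$$

Moreover, $f_\sigma$ attains $R^*$. To see this, put $t_1=t$ and $t_s=(1/2-pt)/(1-p)\in[1/2,1]$ for $s\ge2$. Then $\sum_sp_s(1-2t_s)=0$. For every fair non-abstaining $f$, it follows that

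$$R(f)-R(f_\sigma)=2\,\mathbb E[(t_S-\eta_\sigma)(f-f_\sigma)],$$

and the integrand is non-negative.

In part (i) of the theorem we take $D=1$ and $\hat\eta=\eta_0$, and there are no labeled data. In part (ii) the dictionary is $\{f_\sigma\}$ and $\varepsilon=D/N$. In both parts, $\sigma$ is drawn uniformly.

**Lemma A.2.** *Suppose that $h\le t/2$ and $p\mu h^2\le t\varepsilon/128$. Suppose also that every possible output $g$ of the procedure satisfies $R_c(g)+U(g)\ge p\mu-B$ under $\eta_0$. Then, on average over $\sigma$,*

$$\mathbb E[\mathcal E_c(\hat g)+U(\hat g)]\ge p\mu h-B.$$

*Proof.* The hypotheses imply $\|\eta_\sigma-\eta_0\|_2^2\le\varepsilon$. Let $\bar\sigma_j$ be the posterior mean of $\sigma_j$. The risk $R_c$ is affine in $\eta$, with slope $g_0-g_1\in[-1,1]$, and $U$ does not depend on $\eta$. The posterior mean of $R_c(\hat g)+U(\hat g)$ is thus at least

$$p\mu-B-\frac{2p\mu h}D\sum_j|\bar\sigma_j|.$$

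In part (i), $\bar\sigma_j=0$. In part (ii), $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity, it is at most the largest such distance between two vertices that differ only at $j$.

Two Bernoulli laws with means $a,a'\in\{t-h,t+h\}$ have Kullback–Leibler divergence at most $(a-a')^2/(a'(1-a'))\le32h^2/t$. The divergence between the samples at neighboring vertices is therefore at most

$$N\cdot\frac{2p\mu}D\cdot\frac{32h^2}t\le\frac12.$$

Pinsker's inequality gives $\mathbb E|\bar\sigma_j|\le1/2$. Subtracting $R^*=p\mu(1-2h)$ concludes the proof. ∎

### A.3 Choice of the parameters

Let $q=c_*/8\le1/24$ and $z=q\varepsilon^{1/3}$. We abbreviate $\psi(\varepsilon,\Delta)$ to $\psi$. Note that $\psi\le\varepsilon/\Delta$ whenever $\Delta>0$.

**Cheap rejections: $\Delta>q/4$.** Take $\beta=t=h=1/2$ and $\mu=\varepsilon/4$. Then $R^*=0$ and $\|\eta_\sigma-\eta_0\|_2^2\le\varepsilon$. A given pair $I_j^+\cup I_j^-$ contains no labeled observation with probability at least $1-2p\mu/\varepsilon\ge3/4$. On such a pair the posterior mean of $\eta$ is $1/2$, so every action costs at least $c$. Hence

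$$\mathbb E\,\mathcal E_c(\hat g)\ge\tfrac34\cdot2p\mu c=\tfrac38\,pc\,\varepsilon\ge\tfrac3{32}\,pq\,c\,\psi.$$

**The other costs: $\Delta\le q/4$.** Now $c\ge c_*/2=4q\ge p/3$. Take $\mu=\beta$ and $t$ as in Lemma A.1, where

$$\beta\le q,\qquad h\le q,\qquad\beta h^2\le z^3.$$

Then $t\ge c-\beta\ge3c/4\ge\max(2h,p/4)$. Also $p\beta h^2\le pq^3\varepsilon\le t\varepsilon/128$. By (2) and Lemma A.2, the average of $\mathbb E[\mathcal E_c(\hat g)+U(\hat g)]$ is at least

$$A:=p\beta\,\big[h-(\Delta+2\beta)_+\big].$$

There are three cases.

- If $z/4<\Delta\le q/4$, take $h=4\Delta$ and $\beta=z^3/(8h^2)\le h/8$. Then $A\ge p\beta h/2=pq^3\varepsilon/(64\Delta)\ge pq^3\psi/64$.
- If $|\Delta|\le z/4$, take $h=z$ and $\beta=z/8$. Then $A\ge pz^2/16=pq^2\psi/16$.
- If $\Delta<-z/4$, take $\beta=\min(|\Delta|/2,q)\ge z/8$ and $h=\sqrt{z^3/(8\beta)}\le z$. Then $A=p\beta h$. Since $|\Delta|\le1/(2p)$, we have $\beta\ge2pq|\Delta|$, so $A\ge\frac12p^{3/2}q^2\sqrt{|\Delta|\varepsilon}$. Since $\varepsilon^{1/3}<4|\Delta|/q$, we have $\psi\le2\sqrt{|\Delta|\varepsilon/q}$. Hence $A\ge\frac14p^{3/2}q^{5/2}\psi$.

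In every case some $\sigma$ reaches the average. As $q$ depends only on $p$ and $c\le1$, Theorem 3.1 follows. ∎

## B Auxiliary results

**Proof of Lemma 4.1.** If $T_Q(m)=m$ there is nothing to prove, so consider (1). We have $v_s\le\min(\beta/2,1/8)$. The map $y\mapsto(\beta-y)/(1-\beta-y)$ is non-increasing, so $\omega_s\le1$. For $\beta>0$ we also have $\omega_s\ge(\beta-v_*)/(\beta-v_s)\ge1/2$. Thus $g$ is a classifier and

$$g_0+g_1\ge\tfrac12(1-2w)\ge\tfrac38.\tag{3}$$

The ratio $Q_sg_1/Q_sg_0=(\beta-v_*)/(1-\beta-v_*)$ does not depend on $s$, so $g$ is fair under $Q$.

Moving mass $w$ from each label to rejection changes the loss by $-(1-2c)w$, whatever $Y$ is. Any further rejection raises the loss by at most $c$ per unit of mass. Pointwise, the loss of $g$ therefore exceeds that of $m$ by at most

$$k=-(1-2c)\,w+c\,(1-\omega_s)(m-w).$$

The mass rejected in the second step is

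$$(1-\omega_s)(\beta-v_s)=(v_*-v_s)\,\frac{1-2\beta}{1-\beta-v_*}\le(v_*-v_s)(1-v_*).\tag{4}$$

The inequality holds because the fraction equals $1-\frac{\beta-v_*}{1-\beta-v_*}$ and $\beta-v_*\ge v_*$.

Let $\bar v=\sum_sp_sv_s=V_Q(m)/2$, so that $pv_*\le\bar v\le v_*$. Then

$$\begin{aligned}-\sum_sp_sQ_sk&\ge(1-2c)\bar v-c\,\frac{1-p}p\,\bar v(1-\bar v)\\&=\Delta\bar v+(1-\Delta)\frac{1-p}{1+p}\,\bar v^2\ \ge\ V_Q(m)\,\varphi(V_Q(m)).\end{aligned}\tag{5}$$

The last step uses $(1-p)/(1+p)\ge1/3$ and $\varphi(V_Q(m))>0$. For $Q=P$ this is the claim. ∎

**Proof of Lemma 4.2.** Let $H$ be a primitive of $y\mapsto\operatorname{clip}(1/2+y/\lambda)$. Minimize the convex function $\sum_sp_s\hat P_sH(\hat\eta-t_s)$ over the non-empty compact set of $(t_s)\in[-\lambda/2,1+\lambda/2]^K$ with $\sum_sp_st_s=1/2$. Its partial derivative in $t_s$ is $-p_s\hat P_sm_\lambda$.

Suppose that $\hat P_sm_\lambda>\hat P_{s'}m_\lambda$ at a minimizer. Then $\hat P_sm_\lambda>0$ and $\hat P_{s'}m_\lambda<1$, so $t_s<1+\lambda/2$ and $t_{s'}>-\lambda/2$. For small $\nu>0$, raising $t_s$ by $\nu/p_s$ and lowering $t_{s'}$ by $\nu/p_{s'}$ is feasible and decreases the objective. This is a contradiction. ∎

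**Lemma B.1.** *For $\varepsilon\in(0,1]$ there is $\lambda_0\in(0,1/2]$ such that, for all $\lambda\in[\lambda_0/2,\lambda_0]$ and $V\in[0,1/4]$,*

$$\varepsilon/\lambda+\lambda V\,\mathbf 1\{\varphi(V)<\lambda\}\le10\,\psi(\varepsilon,\Delta).$$

*Proof.* We have $\varphi(V)\ge\Delta/2$ and $\varphi(V)\ge V/12-\Delta_-/2$. So $\varphi(V)<\lambda$ forces $\lambda>\Delta/2$ and $V<12\lambda+6\Delta_-$.

In the three cases defining $\psi$, take respectively $\lambda_0=\Delta/2$, $\lambda_0=\varepsilon^{1/3}/2$ and $\lambda_0=\frac12\sqrt{\varepsilon/|\Delta|}$. Each time $\varepsilon/\lambda\le4\psi$. The second term vanishes in the first case. In the other two it is at most $12\lambda_0^2+6\lambda_0|\Delta|\le6\psi$. ∎

## C Control of the constraints

**High-probability event.** We condition on $\hat\eta$. For $n_s$ i.i.d. real variables of any law, the empirical distribution function is uniformly within $u_s$ of the true one with probability at least $1-\delta/K$ (Massart, 1990). We apply this to $\hat\eta(X,s)$ in each group and work on the intersection of the $K$ events.

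A monotone function is, up to a constant, a mixture of indicators of half-lines. Hence, on this event,

$$|(\hat P_s-P_s)\chi(\hat\eta)|\le L\,u_s\quad\text{for every }\chi\text{ of total variation at most }L.\tag{6}$$

**Parity.** Both $m\mapsto m-w$ and $m\mapsto1-m-w$ are monotone on $[0,1]$. So in each group $\hat g_1$ is non-decreasing in $\hat\eta$ and $\hat g_0$ is non-increasing.

Let $b$ be the common positive rate of $\hat g$ under $\hat P$. The function $(1-b)\hat g_1-b\hat g_0$ is monotone, takes values in $[-b,1-b]$, and has mean zero under $\hat P_s$. By (6),

$$|P_s\hat g_1-b\,\mathrm{NAb}_s(\hat g)|\le u_s.$$

With (3), this gives $|\mathrm{PT}_s(\hat g)-b|\le8u_s/3$ and $|\mathrm{PT}(\hat g)-b|\le8\bar u/3$.

**Reject rate.** By (4), the reject rate under $\hat P_s$ is at most $2v_s+(v_*-v_s)\le1/4$. Applying (6) to $\hat g_0$ and to $\hat g_1$ completes the proof of Proposition 5.1. ∎

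## D Control of the excess risk

We stay on the event of Appendix C. Let $\varepsilon=\|\eta-\hat\eta\|_2^2$. Let $\tilde R$ be the risk computed with $\hat\eta$ in place of $\eta$, under the true law of $(X,S)$. For non-abstaining $f,f'$ and any $\lambda>0$,

$$R(f)-R(f')\le\tilde R(f)-\tilde R(f')+\varepsilon/\lambda+\lambda\|f-f'\|_2^2,\tag{7}$$

because the two differences of risks differ by $2\,\mathbb E[(\hat\eta-\eta)(f-f')]$.

**Optimality of $m_\lambda$.** Pointwise, $m_\lambda$ minimizes $J(y)=2(t_s-\hat\eta)y-\lambda y(1-y)$ over $[0,1]$. Hence $J(y)\ge J(m_\lambda)+\lambda(y-m_\lambda)^2$. Integrating at $y=f$ gives

$$\tilde R(m_\lambda)-\lambda V(m_\lambda)+\lambda\|m_\lambda-f\|_2^2\le\tilde R(f)-\lambda V(f)+\sum_sp_s(1-2t_s)P_s(m_\lambda-f).\tag{8}$$

The coefficients $p_s(1-2t_s)$ sum to zero, and $|1-2t_s|\le2$. By (6), each $P_sm_\lambda$ is within $u_s$ of a common value. So the last sum in (8) is at most $2\bar u$ if $f$ is fair. It is at most $4\bar u$ if $f=m_{\lambda'}$ for some $\lambda'\in\Lambda$.

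Combining (7) and (8) and taking the infimum over fair $f$, we get

$$R(m_\lambda)-\lambda V(m_\lambda)\le R^*+\varepsilon/\lambda+2\bar u.\tag{9}$$

**Comparing two widths.** Let $\lambda'\le\lambda$ belong to $\Lambda$, and write $m=m_\lambda$, $m'=m_{\lambda'}$. Inequality (8) at width $\lambda'$ with $f=m$ gives

$$\tilde R(m')-\lambda'V(m')\le\tilde R(m)+4\bar u.$$

At width $\lambda$ with $f=m'$, it then gives

$$\lambda\|m-m'\|_2^2\le\tilde R(m')-\lambda V(m')-\tilde R(m)+\lambda V(m)+4\bar u\le\lambda V(m)+8\bar u.$$

Insert both bounds in (7) for the pair $(m',m)$, and bound $R(m)$ by (9). This yields

$$R(m')-\lambda'V(m')\le R^*+2\lambda V(m)+2\varepsilon/\lambda+14\bar u.\tag{10}$$

**Effect of the rejections.** As a function of $\hat\eta$, $m_\lambda(1-m_\lambda)$ has total variation at most $1/2$, so $|V(m_\lambda)-\hat V_\lambda|\le\bar u/2$. The function $k$ of Appendix B has total variation at most $(1-2c)/4+c\le1/2$. By (5) with $Q=\hat P$ and (6),

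$$R_c(\hat g)\le R(m_{\hat\lambda})-\hat V_{\hat\lambda}\,\varphi(\hat V_{\hat\lambda})+\bar u/2.$$

Either $\varphi(\hat V_{\hat\lambda})\ge\hat\lambda$, or $\hat\lambda=\min\Lambda\le1/n\le\bar u$. In both cases $\hat V_{\hat\lambda}\varphi(\hat V_{\hat\lambda})\ge\hat\lambda\hat V_{\hat\lambda}-\bar u/4$. Since $\hat\lambda\le1/2$,

$$R_c(\hat g)\le R(m_{\hat\lambda})-\hat\lambda V(m_{\hat\lambda})+\bar u.\tag{11}$$

**Putting together.** Let $\lambda\in\Lambda$.

- If $\lambda\le\hat\lambda$, then (9) at width $\hat\lambda$ and (11) give $\mathcal E_c(\hat g)\le\varepsilon/\lambda+3\bar u$.
- If $\lambda>\hat\lambda$, then $\varphi(\hat V_\lambda)<\lambda$. By (10) with $\lambda'=\hat\lambda$ and (11), $\mathcal E_c(\hat g)\le2(\varepsilon/\lambda+\lambda\hat V_\lambda)+16\bar u$.

If $\varepsilon=0$, the first bound with $\lambda=\min\Lambda$ suffices. Otherwise take $\lambda_0$ from Lemma B.1. If $\lambda_0\ge\min\Lambda$, some $\lambda\in\Lambda$ lies in $[\lambda_0/2,\lambda_0]$, and either bound is at most $20\psi+16\bar u$. If $\lambda_0<\min\Lambda$, the first bound with $\lambda=\min\Lambda$ is at most $\varepsilon/\lambda_0+3\bar u\le10\psi+3\bar u$. This proves Proposition 5.2. ∎

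## E Learning from a dictionary

We combine Lemma 4.1 with a standard second-order analysis of exponential weights (Cesa-Bianchi et al., 2007). Let $\varepsilon=\log M/N$ and take $\lambda=\lambda_0$ from Lemma B.1. Define

$$\ell_{ij}=|f_j(X_i,S_i)-Y_i|,\qquad\pi_{ij}\propto\exp\Big(-\lambda\sum_{l<i}\ell_{lj}\Big),\qquad m_i=\sum_j\pi_{ij}f_j,$$

where $\sum_j\pi_{ij}=1$. Let $r_i=\sum_j\pi_{ij}\ell_{ij}=|m_i(X_i,S_i)-Y_i|$. By convexity, and since $e^y\le1+y+y^2$ for $y\le1$,

$$\sum_j\pi_{ij}e^{-\lambda\ell_{ij}}\le1-r_i+r_ie^{-\lambda}\le\exp\big(-\lambda r_i+\lambda^2r_i(1-r_i)\big).$$

The product of the left-hand sides over $i$ equals $M^{-1}\sum_j\exp(-\lambda\sum_i\ell_{ij})$. So, for every $j$,

$$\sum_i\big[r_i-\lambda r_i(1-r_i)\big]\le\sum_i\ell_{ij}+\frac{\log M}\lambda.$$

Given the past, the $i$-th bracket has mean $R(m_i)-\lambda V(m_i)$. The functional $R-\lambda V$ is convex. The fair classifier $\bar m=N^{-1}\sum_im_i$ therefore satisfies

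$$\mathbb E[R(\bar m)-\lambda V(\bar m)]\le\min_jR(f_j)+\varepsilon/\lambda.$$

Set $\hat g=T_P(\bar m)$ and $V=V(\bar m)$. By Lemmas 4.1 and B.1,

$$\mathbb E\,R_c(\hat g)-\min_jR(f_j)\le\varepsilon/\lambda+\mathbb E\big[V(\lambda-\varphi(V))\big]\le10\,\psi(\varepsilon,\Delta).\qquad∎$$

## F Derivation of the other critical costs

**Fast rates.** It suffices to find $\gamma\in(0,1/2]$ and a way to turn each fair $m$ into an admissible fair $g$ with $R_c(g)\le R(m)-\gamma V(m)$.

Indeed, take $m=m_\gamma$, computed under $P$. In case (b), use the thresholds of Lemma 4.2 with $\hat P=P$. In case (a), choose them by continuity so that $P_sm=\beta$ for all $s$, and compare with an optimal $f$ of rate $\beta$. Either way the last sum in (8) vanishes, and (7) gives $\mathcal E_c(g)\le\varepsilon/\gamma$.

We use the notation of Appendix B with $Q=P$. Each construction first moves mass $w$, or a multiple of it, from both labels to rejection.

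- *Case (a), $c<\beta$.* In group $s$, reject at random a mass $v_s(1-2\beta)/\beta$ of the remaining negatives. This leaves negatives of mass $(\beta-v_s)(1-\beta)/\beta$, so the positive rate is $\beta$ again. The net gain is at least $\bar v(1-c/\beta)$, and $\gamma=(1-c/\beta)/2$ works.

- *Case (a), $c<p(1-\beta)/(1+p-2\beta)$.* Use (1) with $w$ replaced by $\theta w$, where $\theta\in(0,1]$. By the equality in (4), the gain is at least
$$\frac{\theta V(m)}2\Big[1-2c-c\,\frac{1-p}p\cdot\frac{1-2\beta}{1-\beta-\theta/8}\Big].$$
The condition on $c$ says exactly that the bracket is positive at $\theta=0$. It stays positive for small $\theta$.

- *Case (b), $c<p/2$.* In group $s$, reject at random a further mass $v_*-v_s$ from each label. All groups then have the same masses of positives and of negatives. The gain is at least $(1-2c)\bar v-2c(v_*-\bar v)\ge\bar v(1-2c/p)$, and $\gamma=(1-2c/p)/2$ works.

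**Slow rate in case (a).** Since $c>\beta$, Lemma A.1 applies. The inequality $c>p(1-\beta)/(1+p-2\beta)$ is equivalent to $(1-p)c/(1-\beta)>p\tau$. So there is $\zeta>0$ such that $(1-p)c/(1-b)\ge p\tau$ for all $b\in[\beta-\zeta,\beta]$.

Fix $\mu\in(0,\beta]$ with $p\mu\le(1-p)c\zeta$. Lemma A.1 then gives $R_c(g)+U(g)\ge p\mu$ for every $g$. For $b\ge\beta-\zeta$ this follows from the choice of $\zeta$. For smaller $b$, the last term of the lemma alone suffices.

Each $\eta_\sigma$ has an optimal classifier of rate $\beta$, namely $f_\sigma$. Lemma A.2 with $B=0$ and $h=\sqrt\varepsilon\,\min\{t/2,\sqrt{t/(128p\mu)}\}$ gives a lower bound of order $\sqrt\varepsilon$.

**Slow rate in case (b).** Take $\mu=\beta=t=1/2$, so that $\eta_0\equiv1/2$ in group $1$. If all prediction rates equal $\alpha$ and $c\ge p/2$, then under $\eta_0$,

$$R_c(g)\ge p\alpha/2+c(1-\alpha)\ge p/2=p\mu.$$

Lemma A.2 with $B=0$ and $h=\sqrt\varepsilon/16$ gives the lower bound $p\sqrt\varepsilon/32$. This completes the proof of Theorem 6.1. ∎
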